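# The Error Floor of Two-Stage Beamforming with Inexact Oracles: A Tight Trade-off with Channel Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately two-stage beamformers for passive intelligent reflecting surface (IRS) systems can be learned when the channel state is hidden and the short-term problem is solved inexactly. Suppose that the problem is $L$-smooth, that the short-term oracle loses $\delta$ in utility, and that the deployed transmitter probes the effective channel $q$ times per coherence block. We show that the smallest Karush–Kuhn–Tucker (KKT) residual attainable with polynomial effort is of order $\sqrt{L\delta/q}$. A model-free algorithm attains this value. Improving on it by a sufficiently large constant factor takes a number of operations exponential in the number $S$ of IRS parameters, for all $q$ up to a constant fraction of $S$. The lower bound holds even for affine channels and for oracles that return exact local maximizers. Under a standard cryptographic assumption, the floor also persists when the utility is explicit. For Gaussian fading with unknown statistics, in contrast, we remove the floor for every oracle, using three probes per block in training and one in deployment.

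## I. Introduction

Passive IRSs improve wireless links without sensing the channel themselves. They are therefore naturally operated on two timescales: the surface is tuned to the channel statistics, while the precoder responds to the effective channel in each coherence block [1]. The result is a nonconvex two-stage stochastic program with an unusual information pattern. The state of nature is never revealed. The transmitter sees only the effective channels of the IRS configurations that it tries, and each trial costs pilots.

Model-based methods for two-stage problems rely on successive convex approximation [1]–[3]. They aim at KKT points, using samples of the full state and regularity conditions such as differentiable dependence of the short-term solver on the long-term variable [3]. Hashmi, Pougkakiotis and Kalogerias [4] dispensed with channel models through zeroth-order ascent, assuming a globally optimal short-term oracle.

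Practical solvers such as WMMSE [5] are only local. Accordingly, Pougkakiotis, Hashmi and Kalogerias [6] introduced iZoSGA, which tolerates inexact oracles and approaches stationarity up to a floor $\mathcal O(\sqrt{\bar\varepsilon})$. Here $\bar\varepsilon$ is the mean distance from the oracle's output to the global maximizers. Later work treats sumrate maximization [7] and nonsmooth problems with errors in value [8]. All these results are upper bounds, and iterating a local solver longer need not make its error small. They leave open whether the floor belongs to the algorithms or to the problem, and which resource would lower it.

*In this work* we answer both questions for the KKT residual of the deployed pair, consisting of an IRS configuration and a precoding policy. The floor is intrinsic, and it is governed by the number $q$ of probes per block *in deployment*. Theorem 1 attains $\mathcal O(\sqrt{L\delta/q})$. Our main result, Theorem 2, shows that no subexponential amount of training and computation does better. Theorem 3 gives a computational version for a known utility. For an oracle with distance error $\varepsilon$, the optimal floor is of order $L\varepsilon/\sqrt q$. Theorem 4 then shows that a conditional channel model can replace the extra probes. For Gaussian fading, such a model can be learned from effective channels alone.

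Hardness of stationarity is known for min-max problems [9] and performative prediction [10], which are equilibrium problems by formulation. Here both stages maximize the same smooth utility. The new step is to show that limited probing nevertheless forces every nearly stationary policy to produce the same nonconservative long-term gradient field. We choose this field by adapting the fixed-point constructions of [11]–[13], and we hide directions by random rotation, as in [14]. On the algorithmic side, evaluating a policy by replaying iterates on a fully observed scenario appears in [15], and our one-step estimate is the usual minibatch argument [16].

Section II sets up the problem. Section III gives the algorithm, Section IV proves that its floor is optimal, and Section V removes the floor for Gaussian channels. Section VI concludes.

*Notation:* Complex vectors are identified with real ones. Norms are Euclidean or induced, $\mathbb B^d$ is the closed unit ball, and $e_j$ is a coordinate vector. Total variation distance is written $\mathrm{TV}$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

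## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

As in [4], [6], we consider

$$\max_{\theta\in\Theta}\ f(\theta)\triangleq\mathbb E\{V(H(\theta,\omega))\},\qquad V(h)\triangleq\max_{W\in\mathcal W}F(W,h).\tag{2SP}$$

Here $\theta\in\Theta\subset\mathbb R^S$ is the IRS configuration, $W$ is the precoder, and $\omega$ is the hidden state, drawn independently in each block. The unknown channel $H(\cdot,\omega)$ takes values in $\mathbb R^M$. It is defined on the set $\Theta^+$ of points within some distance $\mu_0>0$ of $\Theta$, and it maps $\Theta$ into a known closed convex set $\mathcal H$. We write $G(W,\theta,\omega)\triangleq F(W,H(\theta,\omega))$.

**Definition 1.** An *oracle* is a measurable map $\mathcal A:\mathcal H\to\mathcal W$, with $\mathrm{gap}(h)\triangleq V(h)-F(\mathcal A(h),h)$. It is a *$\delta$-oracle* if $\mathbb E\{\mathrm{gap}(H(\theta,\omega))^2\}\le\delta^2$ for all $\theta\in\Theta$.

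**Definition 2.** A *probe* returns $H(\theta,\omega)$ at a chosen $\theta\in\Theta^+$. A *call* evaluates $\mathcal A$ on $\mathcal H$, or $(F,\nabla F)$ on $\mathcal W\times\mathcal H$. A *$q$-probe policy* $\pi$ is a randomized procedure that makes calls and at most $q$ adaptive probes of a fresh state, and then outputs $W\in\mathcal W$. A *learner* is a randomized procedure that returns a pair $(\hat\theta,\pi)$ with $\hat\theta\in\Theta$. Its *operations* are drawing a state, probing any state it has drawn, and making a call.

The scheme in [6] deploys the one-probe policy $\mathcal A(H(\hat\theta,\omega))$.

For a closed convex set $X$, a point $v\in X$ and a step $t>0$, let

$$r^X_t(v,g)\triangleq\|\mathrm{proj}_X(v+tg)-v\|/t.$$

**Definition 3.** Let $W$ be the output of $\pi$ on state $\omega$. The *KKT residual* of $(\theta,\pi)$ is $\mathcal R\triangleq R_1+R_2$, where

$$R_1\triangleq r^\Theta_{1/L}\big(\theta,\mathbb E\{\nabla_\theta G(W,\theta,\omega)\}\big),\qquad R_2\triangleq\mathbb E\big\{r^{\mathcal W}_{1/L}\big(W,\nabla_WG(W,\theta,\omega)\big)\big\}.$$

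The gradients are partial gradients, and $L$ is the constant in Assumption 1 below.

The equation $\mathcal R=0$ is the two-stage KKT condition used in [2], [3]. The criterion of [6] instead concerns $\theta$ alone, through the Moreau envelope of $f$. For a globally optimal policy, and under the assumptions of [6], $R_1$ is the projected gradient norm of $f$. For other policies, $\mathcal R$ measures the system that is actually deployed.

### B. Assumptions

**Assumption 1.**

- **(A1)** The sets $\Theta$ and $\mathcal W$ are convex and compact. The utility $F$ is $C^1$, with $\|\nabla_hF\|\le B_F$ on $\mathcal W\times\mathcal H$.
- **(A2)** Each $H(\theta,\cdot)$ is integrable. On $\Theta^+$, the Jacobian of $H(\cdot,\omega)$ is bounded by $\ell(\omega)$ and is $\ell(\omega)$-Lipschitz, where $\mathbb E\{\ell^2\}\le L_H^2$.
- **(A3)** For every $W\in\mathcal W$, the map $\nabla_\theta G(W,\cdot,\omega)$ is $L(\omega)$-Lipschitz on $\Theta$, where $\mathbb E\{L(\omega)\}\le L$.
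- **(A4)** For every $h\in\mathcal H$, the map $\nabla_WF(\cdot,h)$ is $\Lambda(h)$-Lipschitz on $\mathcal W$, for a known measurable $\Lambda(h)\ge L$.

Unlike [4], [6], we do not assume that $V(H(\cdot,\omega))$ is weakly concave.

### C. Technical Results

**Lemma 1.** Let $X$ be convex and compact, let $v,v'\in X$, and put $v^+=\mathrm{proj}_X(v+tg)$.

1. The residual $r_t^X(v,g)$ is nonincreasing in $t$ and $1$-Lipschitz in $g$.
2. $\langle g,v^+-v\rangle\ge\|v^+-v\|^2/t$.
3. $\langle g,v'-v\rangle\le(\operatorname{diam}X+\|g\|)\,r_1^X(v,g)$.
4. If $g=(v'-v)/t+e$, then $\|v'-v\|/t\le r_t^X(v,g)+\|e\|$.

*Proof.* Monotonicity is [17, Theorem 10.9]. Nonexpansiveness of the projection gives the Lipschitz property, and hence part 4. The projection satisfies $\langle v+tg-v^+,v'-v^+\rangle\le0$. Taking $v'=v$ gives part 2. Taking $t=1$ and adding $\langle g,v^+-v\rangle$ gives part 3. ∎

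Fix a tolerance $\epsilon>0$. The routine $\mathrm{Improve}(h;W)$ starts from whichever of $W$ and $\mathcal A(h)$ has the larger utility at $h$. If no $W$ is supplied, it starts from $\mathcal A(h)$. It takes projected gradient steps of size $1/\Lambda(h)$ on $F(\cdot,h)$ until the residual $r^{\mathcal W}_{1/\Lambda(h)}$ is at most $\epsilon$.

By Lemma 1, each step gains at least $\epsilon^2/(2\Lambda(h))$. There are thus at most $2\Lambda(h)\,\mathrm{gap}(h)/\epsilon^2$ steps, and the output $W'$ satisfies

$$F(W',h)\ge\max\{F(W,h),F(\mathcal A(h),h)\},\qquad r^{\mathcal W}_{1/L}(W',\nabla_WF(W',h))\le\epsilon.\tag{1}$$

**Remark 1.** Suppose that $\Lambda\equiv L$ and that $W$ is within distance $\varepsilon$ of a maximizer $W^*$. A projected gradient step from $W$ maximizes the quadratic minorant of $F(\cdot,h)$ at $W$. At $W^*$, this minorant is at least $V(h)-L\varepsilon^2$. One step therefore turns an oracle with distance error $\varepsilon$ into an $L\varepsilon^2$-oracle.

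## III. Algorithm and Convergence Analysis

### A. Zeroth-Order Ascent with Restarted Replay

A step in $\theta$ improves the utility of the current precoders. This gain can be lost when the oracle is rerun on the new channel. We retain it for $q$ iterations at a time through the policies

$$\pi_t(\omega)\triangleq\begin{cases}\mathrm{Improve}(H(\theta_t,\omega)),&q\mid t,\\ \mathrm{Improve}(H(\theta_t,\omega);\pi_{t-1}(\omega)),&\text{otherwise}.\end{cases}\tag{2}$$

Evaluating $\pi_t$ on a fresh state takes $1+(t\bmod q)\le q$ probes.

**Algorithm 1.** *Input:* $\theta_0\in\Theta$, integers $T,J\ge1$, and $\mu=\min\{\mu_0,(SJ)^{-1/2}\}$.

For $t=0,\dots,T-1$:

1. For each of $J$ fresh states, run $\pi_t$ to obtain $W$. Draw $U$ uniformly from the unit sphere of $\mathbb R^S$, and compute
$$\frac S{2\mu}\big\langle\nabla_hF(W,H(\theta_t,\omega)),\,H(\theta_t+\mu U,\omega)-H(\theta_t-\mu U,\omega)\big\rangle\,U.$$
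2. Let $\hat g_t$ be the average of these vectors, and set $\theta_{t+1}=\mathrm{proj}_\Theta(\theta_t+\hat g_t/L)$.

*Return* $(\theta_{t^*},\pi_{t^*})$, where $t^*$ is uniform on $\{0,\dots,T-1\}$.

### B. Convergence Analysis

Put $\Delta\triangleq\max_\Theta f-f(\theta_0)$. Averaging over a fresh state and over the policy's own randomness, define

$$v_t\triangleq\mathbb E\{G(\pi_t,\theta_t,\omega)\},\qquad v_t^+\triangleq\mathbb E\{G(\pi_t,\theta_{t+1},\omega)\}.$$

**Lemma 2.** Let Assumption 1 hold with a $\delta$-oracle. Run Algorithm 1 with $\pi_0$ as in (2) and arbitrary later policies, each fixed before its batch is drawn. Then

$$\mathbb E\{R_1^2\}\le\frac{8L}T\Big(\Delta+\delta+\sum_{t=1}^{T-1}\mathbb E\{v_{t-1}^+-v_t\}\Big)+\frac{25SB_F^2L_H^2}J.$$

*Proof.* Let $g_t=\mathbb E\{\nabla_\theta G(\pi_t,\theta_t,\omega)\}$, $e=\hat g_t-g_t$, and $p=\theta_{t+1}-\theta_t$.

By Taylor's theorem, each sample in step 1 equals $S\langle\nabla_\theta G,U\rangle U$ up to a remainder of norm at most $SB_F\ell(\omega)\mu/2$. The leading term has mean $g_t$ and second moment at most $SB_F^2L_H^2$. Hence

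$$\mathbb E\{\|e\|^2\}\le\frac{2SB_F^2L_H^2}{J}+\frac{S^2B_F^2L_H^2\mu^2}2\le\frac{5SB_F^2L_H^2}{2J}.$$

By (A3) and Lemma 1,

$$v_t^+-v_t\ge\langle g_t,p\rangle-\frac L2\|p\|^2\ge\frac L4\|p\|^2-\frac{\|e\|^2}L.$$

Also, $R_1(\theta_t,\pi_t)\le L\|p\|+\|e\|$. Therefore

$$R_1(\theta_t,\pi_t)^2\le8L(v_t^+-v_t)+10\|e\|^2.$$

Sum over $t$, and use $v^+_{T-1}\le\max_\Theta f$ and $v_0\ge f(\theta_0)-\delta$. ∎

**Theorem 1.** *Let Assumption 1 hold with a $\delta$-oracle. Algorithm 1 with the policies (2) returns a $q$-probe policy whose utility, on every state, is at least that of the oracle at the returned configuration. Moreover, $R_2\le\epsilon$ and*

$$\mathbb E\{R_1^2\}\le\frac{8L\delta}q+\frac{8L(\Delta+\delta)}T+\frac{25SB_F^2L_H^2}J.$$

*In particular, $\mathbb E\{\mathcal R\}\le\sqrt{8L\delta/q}+3\epsilon$ whenever*

$$T\ge8L(\Delta+\delta)/\epsilon^2,\qquad J\ge25SB_F^2L_H^2/\epsilon^2.\tag{3}$$

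*Proof.* The claims on utility and on $R_2$ follow from (1). If $q\nmid t$, then (1) gives $v_t\ge v^+_{t-1}$. If $q\mid t$, then $v_t\ge f(\theta_t)-\delta\ge v_{t-1}^+-\delta$. At most $T/q$ indices in $\{1,\dots,T-1\}$ are of the second kind. Apply Lemma 2. ∎

## IV. Optimality of the Error Floor

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $L,\delta>0$ and $1\le q\le cS$. There is a distribution over instances, with common sets $\Theta,\mathcal W,\mathcal H$, such that*

$$\mathbb P\Big\{\mathcal R(\hat\theta,\pi)\ge c\sqrt{L\delta/q}\Big\}\ge1-e^{-cS}$$

*for every learner that uses at most $e^{cS}$ operations and returns a $q$-probe policy making at most $e^{cS}$ calls per block. Every instance has the following properties.*

1. *Assumption 1 holds with $\Lambda\equiv L$, $L_H\le C$ and $B_F\le C\sqrt{L\delta/q}$. Also $\Delta\le C\delta$, $M\le CS$ and $\dim\mathcal W\le CqS$.*
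2. *The channel is affine in $\theta$, and $V(H(\cdot,\omega))$ has an $L$-Lipschitz gradient.*
3. *The output $\mathcal A(h)$ is always a local maximizer. Its gap is at most $\delta$, and it lies within $C\sqrt{\delta/L}$ of a global maximizer.*

On these instances, Theorem 1 reaches residual $C\sqrt{L\delta/q}$ with $\mathcal O(qS)$ training blocks. The cost thus becomes exponential within a constant factor in accuracy. By property 2, the weak concavity assumed in [6] does not help. Property 3 and Remark 1 give the optimal order $L\varepsilon/\sqrt q$ for distance error $\varepsilon$.

An affine channel is determined by $S+1$ probes, after which any further probe can be emulated. Theorems 1 and 2 therefore identify the pilot requirement.

**Corollary 1.** *For affine channels, the worst-case number of probes per deployed block needed to reach residual $\epsilon$ with polynomially many operations and calls is of order $\min\{S,\,1+L\delta/\epsilon^2\}$.*

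Theorem 2 treats $F$ as a black box. If $F$ is given explicitly, unlimited computation solves the short-term problem exactly, so a lower bound must be computational.

**Theorem 3.** *Assume that injective one-way functions exist, fix $q\ge1$, and let $S$ range over perfect squares. There are utilities $F_S$, computable together with their gradients in polynomial time, with the following property. For every polynomial-time learner returning polynomial-time $q$-probe policies, there are channels $H_S$ on which $\mathcal R\ge c\sqrt{L\delta/q}$ with probability $1-o(1)$. Here Assumption 1 holds with an absolute constant $L$, and $\mathcal A\equiv0$ is a $\delta$-oracle with $\delta=Cq$.*

Both proofs use a utility made of $2n+1$ ramps, where $n$ is a large multiple of $q$. A precoder activates a ramp by containing a state-dependent key. At any configuration at most six ramps are steep, and together they produce a nonconservative field. The other ramps have slope $\mathcal O(1/n)$, and only their joint contribution makes the field conservative again. Short-term stationarity forces a policy to activate the steep ramps, but $q$ probes reveal too few keys to activate many of the others.

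### A. A Smooth Map with a Hidden Fixed Point

Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is nondecreasing and $C^2$. Put

$$\sigma_{[t_0,t_1]}(t)\triangleq\sigma\Big(\frac{t-t_0}{t_1-t_0}\Big),\qquad b(t)\triangleq\sigma(t+1)-\sigma(t).$$

The function $b$ vanishes outside $(-1,1)$, and its integer translates sum to one.

For an integer $N\ge1$, define $p_0(t)=1-\sigma(t)$, $p_N(t)=\sigma(t-N+1)$, and $p_j(t)=b(t-j)$ for $0<j<N$. Then $p(t)$ is a probability vector supported on at most two consecutive indices, and

$$p_j(t)>0\ \Longrightarrow\ (j>t-1\text{ or }j=N)\ \text{ and }\ (j<t+1\text{ or }j=0).\tag{4}$$

Draw $u_0,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the event

$$|\langle u_j,u_{j'}\rangle|\le1/800\quad\text{for all }j\ne j'\tag{5}$$

fails with probability at most $(N+1)^2e^{-cd}$.

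For $\xi\in\mathbb R^d$, write $\xi_j\triangleq\langle u_j,\xi\rangle$. With $\psi_0=\sigma_{[0.1,0.2]}$ and $\psi_1=\sigma_{[0.2,0.4]}$, define

$$m=\sum_j\psi_1(\xi_j),\qquad\nu=m-800\sum_{j'\ge j+2}\psi_0(\xi_j)\psi_0(\xi_{j'}),\qquad\tau=\frac1m\sum_jj\,\psi_1(\xi_j).$$

Here $\nu$ detects proximity to the path $u_0,\dots,u_N$, and $\tau$ is the position along it. Set $\lambda=\sigma_{[1/4,1/2]}(\nu)$ and

$$a(\xi)\triangleq(1-\lambda)e_0+\lambda\,p\big(\tau-1+2\sigma_{[1/2,1]}(\nu)\big),\qquad\mathcal T(\xi)\triangleq\sum_ja_j(\xi)u_j.$$

When $m=0$ we have $\lambda=0$, and we take $a=e_0$. The open sets $\{\nu<1/4\}$ and $\{m>0\}$ cover $\mathbb R^d$, so $a$ is $C^2$. It is a probability vector with at most three nonzero entries.

**Lemma 3.** Suppose that (5) holds and $\|\xi\|\le2$. Then $\sum_j(\|\nabla a_j(\xi)\|+\|\nabla^2a_j(\xi)\|)\le C$. Moreover, $\|\mathcal T(\xi)-\xi\|\le0.09$ implies $\xi_N>0.2$.

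*Proof.* Suppose that $r$ indices have $\xi_j\ge0.1$. Summing their vectors gives $r/10\le2\sqrt{r+r^2/800}$, so $r\le800$. Thus $m\le800$, and the first two derivatives of $m$ and $\nu$ are bounded by $C$.

Where $\nu<1/4$, the map $a$ is locally constant. Where $\nu\ge1/4$, we have $m\ge1/4$, and all indices with $\xi_j\ge0.2$ lie in one pair $\{j_0,j_0+1\}$. Locally, $\tau=j_0+\psi_1(\xi_{j_0+1})/m$, whose first two derivatives are bounded by $C$. At most four entries of $a$ are nonzero near $\xi$. This proves the first claim.

Now suppose that $\|\mathcal T(\xi)-\xi\|\le0.09$. By (5), $|\xi_j-a_j|\le0.1$ for all $j$. Call $j$ *active* if $\xi_j>0.2$. Every active index belongs to the support of $a$. Furthermore,

$$a=p(t)\text{ for some }t\quad\Longrightarrow\quad\nu\ge1.\tag{6}$$

Indeed, in that case some $\xi_j$ is at least $0.4$, and $\xi_j\le0.1$ outside two consecutive indices.

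Suppose first that $\nu<1/2$. If $\lambda=0$, then $a=e_0$. Otherwise $a=(1-\lambda)e_0+\lambda p(\tau-1)$. Since $\tau$ is an average of active indices, some active $j$ satisfies $j\ge\tau$. By (4), this index is $0$. Hence $\tau=0$, and again $a=e_0$. As $e_0=p(0)$, both cases contradict (6).

Therefore $\nu\ge1/2$ and $\lambda=1$. By (6), $\nu\ge1$, so $a=p(\tau+1)$. Some active $j$ satisfies $j\le\tau$, and (4) forces $j=N$. ∎

### B. From Fixed Points to Two-Stage Stationarity

Let $n\ge1$, $\mathcal I=\{-n,\dots,n\}$ and $n'=2n+1\le3n$. With $\beta(t)=\int_{-\infty}^tb\in[0,1]$, define for $i\in\mathcal I$

$$\Phi_i(x)\triangleq\sum_ja_j(x/n)\,b(\langle u_j,x\rangle-i),\qquad\Psi_i(x)\triangleq\sum_ja_j(x/n)\,\beta(\langle u_j,x\rangle-i).$$

The ramps $\Psi_i$ take values in $[0,1]$. The vector $\Phi(x)$ has at most six nonzero entries, and it is a probability vector when $\|x\|\le n$.

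**Lemma 4.** Let $N=Q+1$. Suppose that a procedure makes at most $Q$ adaptive queries for the values and gradients of $(\Phi,\Psi)$ on $2n\mathbb B^d$, and has no other information about the $u_j$. Its output $\hat x\in n\mathbb B^d$ satisfies

$$\mathbb P\{\langle u_N,\hat x\rangle\ge0.1n\}\le N^2e^{-d/800}.$$

*Proof.* Consider a modified run in which query $r$ is answered after replacing $\xi_j$ by zero in the definition of $a$, for all $j\ge r$. Then $\tau\le r-1$ wherever it is defined, so by (4) the modified $a$ is supported on $\{0,\dots,r\}$. The answer depends only on $u_0,\dots,u_r$.

Regard the output as query $N$. In the modified run, query $r$ is independent of every $u_j$ with $j\ge r$. By Hoeffding's inequality, each corresponding event $\xi_j\ge0.1$ has probability at most $e^{-d/800}$. There are at most $N^2$ such events. If none occurs, the modification has no effect near any query, and the two runs coincide. ∎

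**Lemma 5.** Suppose that (5) holds. On $2n\mathbb B^d$,

$$\sum_i\big(\|\nabla\Phi_i\|+\|\nabla^2\Phi_i\|+\|\nabla\Psi_i\|+\|\nabla^2\Psi_i\|\big)\le C.\tag{7}$$

For $\|x\|\le n$ and any weights $\bar w_i\in[0,1]$,

$$\Big\|\sum_i\bar w_i\nabla\Psi_i(x)-\mathcal T(x/n)\Big\|\le\sum_i(1-\bar w_i)\Phi_i(x)+\frac Cn\sum_i\bar w_i.\tag{8}$$

*Proof.* Differentiation gives

$$\nabla\Psi_i(x)=\sum_ja_j(x/n)\,b(\langle u_j,x\rangle-i)\,u_j+\frac1n\sum_j\beta(\langle u_j,x\rangle-i)\,\nabla a_j(x/n).$$

The first term has norm at most $\Phi_i(x)$, and for $\|x\|\le n$ these terms sum over $i$ to $\mathcal T(x/n)$. The second term has norm at most $C/n$, by Lemma 3. This proves (8).

For (7), expand the first two derivatives by the product rule. For each $j$, a term containing $b$, $b'$ or $b''$ is nonzero for at most two values of $i$. A term containing $\beta$ occurs for at most $3n$ values of $i$ and carries a factor $1/n$ or $1/n^2$. Lemma 3 bounds the sums over $j$. ∎

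We now introduce precoders. Let $\mathcal W=(\mathbb B^D)^{\mathcal I}$, with blocks $W_i$, where $D$ is chosen later. Each state determines unit vectors $k_i\in\mathbb R^D$, called its *keys*, and we write $s_i\triangleq\langle W_i,k_i\rangle$.

Fix a small rational constant $c_0\in(0,1/4)$, specified in Section IV-D. Put $w=\sigma_{[1-c_0,1]}$, $\kappa=1/400$, and $\gamma=\sigma_{[\kappa,2\kappa]}$. We use two objectives of the form

$$G=-\frac{\|x\|^2}{2n}-P+\sum_iw(s_i)\Psi_i(x)-\sum_i\gamma_i^2(1-s_i).\tag{9}$$

- **Type I:** $\theta=(x,z)\in n\mathbb B^d\times\mathbb B^{n'}$, with $P=\frac12\|z-\Phi(x)\|^2$ and $\gamma_i=\gamma(z_i)$.
- **Type II:** $\theta=x\in n\mathbb B^d$, with $P=0$ and $\gamma_i=\Phi_i(x)$.

In both cases $G$ is nondecreasing in each $s_i$. Hence $W^*=(k_i)_i$ is a global maximizer for every $\theta$, and every precoder has gap at most $3n'\le9n$.

Under (5), the Hessian of $G$ in $(W,\theta)$ is bounded by an absolute constant $L_0\ge\max\{1,\sup|w''|\}$. To see this, note that $W\mapsto s$ is a linear contraction and that the $ss$-block is diagonal and bounded. The terms $\gamma(z_i)^2(1-s_i)$ involve disjoint pairs of variables. All remaining contributions are bounded by (7).

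**Lemma 6.** There is an absolute constant $\epsilon_0>0$ such that the following holds under (5), for either type and with $L=L_0$. If a pair $(\theta,\pi)$ satisfies

$$\mathcal R(\theta,\pi)\le\epsilon_0\qquad\text{and}\qquad\sum_i\mathbb E\{w(s_i)\}\le\epsilon_0n,$$

then $\langle u_N,x\rangle>0.2n$.

*Proof.* The constants $C$ below do not depend on $\epsilon_0\le1$. Put $\bar w_i=\mathbb E\{w(s_i)\}$. On a product set, the residual of a block is at most the full residual.

*Short-term stationarity.* We have $\nabla_{W_i}G=\alpha_ik_i$, where $\alpha_i=w'(s_i)\Psi_i(x)+\gamma_i^2\in[\gamma_i^2,C]$. Apply parts 1 and 3 of Lemma 1 with $v'=k_i$, and take expectations. This gives $\gamma_i^2\,\mathbb E\{1-s_i\}\le C\epsilon_0$. Since $0\le1-s_i\le2$ and $1-w(s_i)\le C(1-s_i)$, it follows that

$$\gamma_i\,\mathbb E\{1-s_i\}\le C\sqrt{\epsilon_0},\qquad\gamma_i(1-\bar w_i)\le C\sqrt{\epsilon_0}.\tag{10}$$

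*The steep ramps are active.* We claim that

$$\sum_i(1-\bar w_i)\Phi_i(x)\le18\kappa+C\sqrt{\epsilon_0},\qquad\Big\|\mathbb E\{\nabla_xG\}+\frac xn-\sum_i\bar w_i\nabla\Psi_i(x)\Big\|\le C\sqrt{\epsilon_0}.\tag{11}$$

For Type II, the first bound follows from (10), because $\Phi$ has at most six nonzero entries. The vector in the second bound is $-2\sum_i\gamma_i\,\mathbb E\{1-s_i\}\nabla\Phi_i$, which is controlled by (7) and (10).

For Type I,

$$\mathbb E\{\nabla_zG\}=\Phi(x)-z-\big(2\gamma'(z_i)\,\gamma_i\,\mathbb E\{1-s_i\}\big)_i.$$

The last vector has at most $\kappa^{-2}$ nonzero entries, so by (10) its norm is at most $C\sqrt{\epsilon_0}$. Since $\Phi(x)\in\mathbb B^{n'}$, part 4 of Lemma 1 gives $\|z-\Phi(x)\|\le C\sqrt{\epsilon_0}$. Together with (7), this bounds $\nabla_xP$ and proves the second inequality in (11).

For small $\epsilon_0$ we also have $\|z-\Phi(x)\|\le\kappa$. Thus $\Phi_i(x)\ge3\kappa$ implies $\gamma_i=1$, and (10) applies to these indices. The other nonzero entries of $\Phi$ sum to at most $18\kappa$. This proves the first inequality.

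*Long-term stationarity.* By (8), (11) and the hypothesis on $\sum_i\bar w_i$,

$$\mathbb E\{\nabla_xG\}=\mathcal T(x/n)-x/n+e,\qquad\|e\|\le0.045+C\sqrt{\epsilon_0}.$$

Apply parts 1 and 4 of Lemma 1 with $t=n$ and $v'=n\mathcal T(x/n)\in n\mathbb B^d$. For small $\epsilon_0$, this gives $\|\mathcal T(x/n)-x/n\|\le0.09$. Lemma 3 completes the proof. ∎

From now on, set

$$n\triangleq\lceil32q/(\kappa^2\epsilon_0)\rceil.\tag{12}$$

It remains to realize (9) in such a way that a $q$-probe policy finds few keys.

### C. Proof of Theorem 2

**The instance.** For small $c$, we have $d\triangleq S-n'\ge S/2$. Put $D=2n'+d$, $Q=\lfloor e^{cS}\rfloor$ and $N=Q+1$.

The state $\omega$ is uniform on $\{1,\dots,2^d\}$. By a volume argument, we can fix labels $o_\omega\in n\mathbb B^d$ at mutual distance at least $n/2$. For each $\omega$, independently draw a uniformly random linear isometry $K_\omega:\mathbb R^{n'}\times\mathbb R^{n'}\to\mathbb R^D$. Define

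$$k_i=K_\omega(e_i,0),\qquad H((x,z),\omega)=\big(o_\omega,\ x,\ z,\ K_\omega(z,z)\big).$$

The second copy of $z$ acts as a mask. It prevents a policy from extracting many keys from one probe by successive cancellation.

Let $\mathcal H=n\mathbb B^d\times n\mathbb B^d\times\mathbb B^{n'}\times2\mathbb B^D$, with elements $h=(o,x,z,y)$. Let $F_\omega(W,h)$ be the Type I expression (9), with $\gamma_i$ replaced by $\gamma(\langle y,k_i\rangle)$. Set

$$F\triangleq\sum_\omega\chi_\omega F_\omega,\qquad\chi_\omega(o)\triangleq1-\sigma_{[0.01,0.04]}\big(\|o-o_\omega\|^2/n^2\big).$$

The cutoffs $\chi_\omega$ have disjoint supports. Since $\langle K_\omega(z,z),k_i\rangle=z_i$, the composition $F(W,H(\theta,\omega))$ is exactly the Type I objective.

At most $4/\kappa^2$ indices satisfy $\langle y,k_i\rangle\ge\kappa$. Together with (7), $|F_\omega|\le Cn$ and $\|\nabla\chi_\omega\|\le C/n$, this gives $\|\nabla_hF\|\le C$ under (5). Also, $\nabla_WF(\cdot,h)$ is $L_0$-Lipschitz, and $\Delta\le Cn$.

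If $\chi_\omega(o)>0$, the oracle returns $W_i=k_i$ when $\langle y,k_i\rangle>\kappa$, and $W_i=0$ otherwise. If all cutoffs vanish, it returns $0$. The utility is separable over blocks, and each returned block either maximizes its term or lies where that term is locally constant. The output is therefore a local maximizer. Its gap is at most $9n$, and its distance to a global maximizer is at most $\sqrt{n'}$.

For now we do not condition on (5), and we enforce all budgets on every run.

**Training does not reveal fresh keys.** Each training operation involves at most one isometry $K_\omega$. Reveal that entire isometry to the learner, together with all the $u_j$. Conditionally on this information, the other isometries remain independent and uniform. A fresh state has an unrevealed isometry with probability at least $1-Q2^{-d}$.

Fix such a state, the policy's random seed, and everything in the instance except $K=K_\omega$.

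**Probes reveal $\mathcal O(q)$ keys.** At any moment of the policy's run, let $\mathcal V$ be the span of the $z$-components of its probes so far. Writing $\Pi$ for orthogonal projection, put

$$I=\{i:\|\Pi_{\mathcal V}e_i\|\ge\kappa/4\},\qquad\mathcal E=\{(v+v',v):v\in\mathcal V,\ \operatorname{supp}v'\subseteq I\}.$$

Since $\sum_i\|\Pi_{\mathcal V}e_i\|^2=\dim\mathcal V\le q$, we have $|I|\le16q/\kappa^2$. For $i\notin I$,

$$\langle(e_i,0),(v+v',v)\rangle=v_i\le\|\Pi_{\mathcal V}e_i\|\,\|v\|\le\|\Pi_{\mathcal V}e_i\|\,\|(v+v',v)\|.$$

Consequently,

$$\|\Pi_{\mathcal E}(e_i,0)\|<\kappa/4\qquad(i\notin I).\tag{13}$$

Consider a modified run in which calls involving $K$ are answered as follows. In $F_\omega$, the terms with $i\notin I$ are deleted from the two sums in (9). In $\mathcal A$, the corresponding blocks are set to zero. Every answer in this run, including every probe, depends on $K$ only through its restriction $K|_{\mathcal E}$.

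The space $\mathcal E$ only grows, and each enlargement is determined by earlier answers. Induction and rotational invariance therefore give the following. Conditionally on the history and on $K|_{\mathcal E}$, the restriction $K|_{\mathcal E^\perp}$ is a uniform isometry into $(K\mathcal E)^\perp$. The latter space has dimension at least $d$.

Let $g$ be the $y$-component or the block $W_i$ of the next call, or the block $W_i$ of the final output. Then $\|g\|\le2$. For $i\notin I$, (13) yields

$$\langle g,k_i\rangle<\kappa/2+\langle g,K\Pi_{\mathcal E^\perp}(e_i,0)\rangle.$$

A uniform unit vector in dimension at least $d$ has inner product at least $t$ with a fixed unit vector with probability at most $e^{-dt^2/2}$. Hence $\langle g,k_i\rangle\ge\kappa$ has conditional probability at most $e^{-\kappa^2d/32}$.

There are at most $2n'(Q+1)$ such events. If none occurs, all deleted terms vanish near each call, and all zeroed oracle blocks were already zero. The actual and modified runs then coincide, and the output has $w(s_i)=0$ for $i\notin I$.

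Thus the overall probability that $\sum_iw(s_i)>16q/\kappa^2$ is at most

$$p_*\triangleq Q2^{-d}+2n'(Q+1)e^{-\kappa^2d/32}.$$

Now condition on the instance and the training run. By Markov's inequality, outside an event of probability $6p_*/\epsilon_0$, the conditional probability of this excess is at most $\epsilon_0/6$. In that case (12) gives

$$\sum_i\mathbb E\{w(s_i)\}\le\frac{16q}{\kappa^2}+\frac{n'\epsilon_0}6\le\epsilon_0n.\tag{14}$$

**The learner misses the end of the path.** Probes and oracle outputs do not depend on the $u_j$. A call to $(F,\nabla F)$ depends on them only through one query of the kind allowed in Lemma 4. Hence $\langle u_N,\hat x\rangle<0.1n$, except with probability $N^2e^{-d/800}$.

When this inequality, (5) and (14) all hold, Lemma 6 gives $\mathcal R>\epsilon_0$. The total failure probability is at most $CSQ^2e^{-c'S}$, where $c'>0$ is absolute and independent of $c$. Finally, condition the instance distribution on (5). Since $S\ge1/c$, choosing $c$ small enough makes the failure probability at most $e^{-cS}$.

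**Scaling.** Put $\rho=\sqrt{L_0\delta/(9nL)}$. Multiply $\Theta$, $\mathcal W$ and $\mathcal H$ by $\rho$, and replace the utility, channel and oracle by

$$\frac{L\rho^2}{L_0}F(W/\rho,h/\rho),\qquad\rho H(\theta/\rho,\omega),\qquad\rho\mathcal A(h/\rho).$$

The smoothness bound becomes $L$ and the gap bound becomes $\delta$. The distance bound becomes $\rho\sqrt{n'}\le C\sqrt{\delta/L}$. Both $B_F$ and $\mathcal R$ are multiplied by $L\rho/L_0$, which is of order $\sqrt{L\delta/q}$ by (12). The value function is smooth because $W^*$ does not depend on $\theta$. ∎

**Remark 2.** The proof gives the learner the full channel, and hence an optimal precoder, for every training state. The strategy observed to work in [6], training with an accurate oracle and deploying with a cheap one, therefore cannot lower the worst-case floor.

### D. Proof of Theorem 3

Let $d=S$ and $\mu_0=1$. Let $\mathsf f:\{0,1\}^d\to\{0,1\}^{d'}$ be injective and one-way. That is, it is computable in polynomial time, and every randomized polynomial-time algorithm inverts it on a uniform input with probability $d^{-\omega(1)}$.

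We use binary codes of length $D=\mathcal O(d)$ that are encodable in polynomial time and decodable in polynomial time from a constant fraction $2c_0$ of errors [18]. After padding, $D$ is a perfect square. Write the encoder as $\mathsf E:\{0,1\}^d\to\{\pm D^{-1/2}\}^D$.

If $\|W_i\|\le1$ and $\langle W_i,\mathsf E(v)\rangle\ge1-c_0$, then $\|W_i-\mathsf E(v)\|^2\le2c_0$. Each sign error contributes at least $1/D$ to this squared distance. Decoding the signs of $W_i$ therefore returns $v$.

Let $\mathcal H$ consist of all $h=(h_0,(X_i,Y_i,Z_i)_{i\in\mathcal I})$ with $|h_0|\le2n$, $X_i\in[0,1]$, $Y_i\in\mathbb B^D$ and $Z_i\in[0,1]^{d'}$. Define

$$F_S(W,h)\triangleq h_0+\sum_i\langle W_i,Y_i\rangle+\sum_iX_i\sum_{v\in\{0,1\}^d}w(\langle W_i,\mathsf E(v)\rangle)\Big(1-\sigma\big(\|Z_i-\mathsf f(v)\|^2\big)\Big).$$

Only the decoded $v$ can contribute to each inner sum. Thus $F_S$ and its gradient are computable exactly, in polynomial time, at rational points. Also, (A4) holds with $\Lambda\equiv L_0$.

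Let $Q$ be a polynomial bound on the learner's running time, and take $N=Q+1$. The state consists of independent uniform strings $\omega_i\in\{0,1\}^d$, with keys $k_i=\mathsf E(\omega_i)$. The channel at $x$ is

$$h_0=-\frac{\|x\|^2}{2n}-\sum_i\Phi_i(x)^2,\qquad X_i=\Psi_i(x),\qquad Y_i=\Phi_i(x)^2k_i,\qquad Z_i=\mathsf f(\omega_i).$$

By injectivity, the composed objective is exactly of Type II. Under (5), Assumption 1 follows from (7), with $L=L_0$, and every oracle has gap at most $9n$. Given the $u_j$ and the state, probes at rational points can be answered exactly in polynomial time.

Call $i$ *seen* if $\Phi_i>0$ at one of the policy's probes. At most $6q$ indices are seen. Let $p_*$ be the overall probability that the output has $w(s_i)>0$ for some unseen $i$.

We construct an inverter. Given $\mathsf f(v)$, sample the $u_j$ and simulate training on independent states. Choose $i\in\mathcal I$ uniformly, set $Z_i=\mathsf f(v)$, and sample all other components of the fresh state. Run the policy, aborting if $i$ becomes seen. Until then $Y_i=0$, so the simulation is exact. Finally, decode $W_i$.

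This recovers $v$ with probability at least $p_*/n'$, so $p_*=o(1)$. As before, Markov's inequality gives (14) with probability $1-o(1)$. Lemmas 4 and 6 then give $\mathcal R>\epsilon_0$ with probability $1-o(1)$. By averaging, this holds for some fixed $u_0,\dots,u_N$ satisfying (5). Since $L=L_0$ and $9n\le Cq=\delta$, we have $\epsilon_0\ge c\sqrt{L\delta/q}$. ∎

## V. Removing the Error Floor

The policies (2) spend probes to learn what the present channel would have been under earlier configurations. For Lemma 2, it suffices to simulate those channels with the correct pairwise laws.

Write $H_t=H(\theta_t,\omega)$. A *backward model* is a Markov kernel $\mathcal M_t$ on $\mathcal H$, chosen after $\theta_t$ and before batch $t$, from which we can sample. Let $\eta_t(h)$ be the total variation distance between $\mathcal M_t(h,\cdot)$ and the conditional law of $H_{t-1}$ given $H_t=h$. Define

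$$\pi_0(h)\triangleq\mathrm{Improve}(h),\qquad\pi_t(h)\triangleq\mathrm{Improve}\big(h;\pi_{t-1}(h')\big),\quad h'\sim\mathcal M_t(h,\cdot).\tag{15}$$

Applied to $h=H_t$, this policy uses one probe and $t+1$ runs of Improve.

**Theorem 4.** *Let Assumption 1 hold with a $\delta$-oracle. Algorithm 1 with the policies (15) returns a one-probe policy whose utility is never below the oracle's at the returned configuration. Moreover, $R_2\le\epsilon$ and*

$$\mathbb E\{R_1^2\}\le\frac{8L}T\sum_{t=1}^{T-1}\mathbb E\{\mathrm{gap}(H_t)\,\eta_t(H_t)\}+\frac{8L(\Delta+\delta)}T+\frac{25SB_F^2L_H^2}J.$$

*Proof.* Condition on the training history up to the choice of $\mathcal M_t$. Averaging over the randomness of $\pi_{t-1}$, put

$$\Gamma(h',h)\triangleq V(h)-\mathbb E\big\{F\big(\mathrm{Improve}(h;\pi_{t-1}(h')),h\big)\big\}.$$

By (1), we have $0\le\Gamma(h',h)\le\mathrm{gap}(h)$ and $\Gamma(h',h)\le V(h)-\mathbb E\{F(\pi_{t-1}(h'),h)\}$. Therefore

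$$\begin{aligned}f(\theta_t)-v_t&=\mathbb E\Big\{\int\Gamma(h',H_t)\,\mathcal M_t(H_t,dh')\Big\}\\&\le\mathbb E\{\Gamma(H_{t-1},H_t)\}+\mathbb E\{\mathrm{gap}(H_t)\eta_t(H_t)\}\\&\le f(\theta_t)-v^+_{t-1}+\mathbb E\{\mathrm{gap}(H_t)\eta_t(H_t)\}.\end{aligned}$$

Lemma 2 gives the bound on $R_1$. The other claims follow from (1). ∎

The floor now involves the product of the oracle error and the model error. For Gaussian fading, the model error can be made arbitrarily small.

**Corollary 2.** *Let Assumption 1 hold with $\mathcal H=\mathbb R^M$ and a $\delta$-oracle, $\delta>0$. Suppose that $(H(\theta,\omega),H(\theta',\omega))$ is jointly Gaussian for all $\theta,\theta'\in\Theta$, with unknown mean and unknown, possibly singular, covariance. For every $\epsilon>0$, a learner can return a one-probe policy with $\mathbb E\{\mathcal R\}\le3\epsilon$. It uses at most three probes on each of $T(J+J')$ states, where $T,J$ satisfy (3) and*

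$$J'=1+\big\lceil16(2M+1)^2(8L\delta/\epsilon^2)^4\big\rceil.$$

*Proof.* After computing $\theta_t$, probe $J'$ fresh states at $\theta_{t-1}$ and $\theta_t$. Let $\mathcal P$ be the law of this pair of channels. Let $\hat{\mathcal P}$ be the Gaussian law with the sample mean and unbiased sample covariance. Take $\mathcal M_t$ to be its conditional law of the first channel given the second.

Restrict to the affine support of $\mathcal P$, of dimension $r\le2M$, and whiten. Then $\mathcal P=\mathcal N(0,I)$ and $\hat{\mathcal P}=\mathcal N(\hat m,\hat\Sigma)$, with

$$\mathbb E\{\|\hat m\|^2\}=r/J',\qquad\mathbb E\{\|\hat\Sigma-I\|_{\rm F}^2\}=r(r+1)/(J'-1).$$

By [19, Theorem 1.1], $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le\frac32\|\Sigma-I\|_{\rm F}$ for positive definite $\Sigma$. The bound is trivial for singular $\Sigma$. By Pinsker's inequality, the mean shift contributes at most $\|\hat m\|/2$. Hence

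$$\mathbb E\{\mathrm{TV}(\mathcal P,\hat{\mathcal P})\}\le\frac{2(2M+1)}{\sqrt{J'-1}}.$$

Replacing the second marginal of $\hat{\mathcal P}$ by that of $\mathcal P$ moves it by at most $\mathrm{TV}(\mathcal P,\hat{\mathcal P})$. The distance of the resulting law from $\mathcal P$ is the average of $\eta_t(H_t)$. Thus $\mathbb E\{\eta_t(H_t)\}\le4(2M+1)/\sqrt{J'-1}$.

Since $\eta_t\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\{\mathrm{gap}(H_t)\eta_t(H_t)\}\le\delta\sqrt{\mathbb E\{\eta_t(H_t)\}}\le\epsilon^2/(8L).$$

Theorem 4 yields $\mathbb E\{R_1^2\}\le3\epsilon^2$ and $R_2\le\epsilon$. ∎

**Remark 3.** Corollary 2 covers weighted sumrate maximization under a power constraint, with channels

$$h_k=\mathbf G^{\mathsf H}\,\mathrm{Diag}(\varphi(\theta))\,h_{r,k}+h_{d,k}.$$

Here the transmitter–IRS link $\mathbf G$ is fixed but unknown, the other links are jointly Gaussian (for example, correlated Rician), and $\varphi$ is any unknown $C^2$ element response.

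Indeed, the sumrate is a linear combination of functions $\log(\sigma_k^2+\|v\|^2)$, where $\sigma_k^2>0$ is a noise variance and $v$ is real-bilinear in $(W,h)$. These functions have bounded first and second derivatives in $v$. It follows that $\nabla_hF$ and $\nabla_h^2F$ are bounded, that $\Lambda(h)$ grows at most quadratically, and that $V(h)$ grows at most linearly. Since $F\ge0$, Assumption 1 holds and *every* oracle has finite $\delta$. This includes WMMSE stopped after any number of iterations.

## VI. Conclusions

With a hidden channel state, an inexact short-term oracle imposes a worst-case KKT floor of order $\sqrt{L\delta/q}$. Restarted replay attains this floor, and subexponential training and computation cannot lower it. A conditional channel model removes the floor with a single probe, at the cost of additional computation at the transmitter. For Gaussian fading, that model can be learned from effective channels alone.

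These results concern stationarity and do not assert global optimality. The utilities in the lower bounds are constructed for the purpose. Whether the sumrate utility itself exhibits the floor under some non-Gaussian fading law remains open.
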